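# Minimax Estimation of Nested Risk Through Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse and distributionally robust control replace the expectation in the Bellman equation by a coherent risk measure, applied once per stage. On an unrestricted state space, the standard estimator of this nested value uses a scenario tree of size $\varepsilon^{-\Theta(H)}$ for accuracy $\varepsilon$ and horizon $H$. In this work, we determine the minimax error for every law-invariant coherent risk measure and every fixed horizon. Up to a polylogarithmic change in the number $n$ of simulator calls, it equals half the best-case value of one explicit Markov chain, and the constant one half is sharp. In particular, the exponent of $1/\varepsilon$ in the sample complexity is the same for all $H\ge2$. For discounted problems, we characterize the risk measures that admit polynomial sample complexity. For Kullback–Leibler balls of radius $\rho$ and discount $\gamma$, we show that the sample complexity is $\exp\big((1+o(1))\,\rho\gamma/(2(1-\gamma)^2\varepsilon)\big)$.

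## 1 Introduction

Monte-Carlo planning estimates the value of the current state by simulating a tree of possible futures. Its cost need not depend on the number of states (Kearns et al., 2002). In many applications, however, the expected return is the wrong objective, because rare losses matter or the simulator is imperfect. The usual remedy is to apply a coherent risk measure at every stage (Ruszczyński, 2010). Equivalently, an adversary reweights each transition (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Such nested values are difficult to simulate. A tree that gives every node enough children for accuracy $\varepsilon$ has size $\varepsilon^{-\Theta(H)}$, the growth that Shapiro and Nemirovski (2005) identified as the obstacle in multistage stochastic programming. Multilevel methods avoid it when each stage is a Lipschitz function of finitely many expectations. *A coherent risk measure depends on the whole law of the next value, and it can give substantial weight to outcomes that the planner almost never sees.* This leads to the following questions, which to our knowledge have remained open:

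> *For a given risk measure, how accurately can a nested value be estimated from $n$ simulator calls on an arbitrary state space? When is planning polynomial in $1/\varepsilon$, and when does nesting make it harder than a single stage?*

The answer is governed by one Markov chain. It starts at $x=n$, multiplies its state by an independent uniform variable at each step, and earns the reward $\min\{1,x^{-1/2}\}$. Its value under the most favorable permitted reweighting gives the minimax error.

**Contributions.**

- Planning Algorithm: We give a multilevel tree search whose sampling pattern does not depend on the risk measure. Each node estimates all tail means of the next value at once.
- Minimax Characterization: We prove matching upper and lower bounds, for both value estimation and action selection, for every law-invariant coherent risk measure (Theorem 1).
- Explicit Rates: We obtain the exact accuracy exponent at every fixed horizon, the sharp exponential rate for Kullback–Leibler (KL) balls, and a necessary and sufficient condition for polynomial discounted planning (Theorems 2 and 3).

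## 2 Related Works

**Planning with a simulator.** Sparse sampling is due to Kearns et al. (2002). Grill et al. (2016) give instance-dependent bounds, and Grill et al. (2019) obtain polynomial cost under entropy regularization. Closest to our problem, Shazman et al. (2025) extend sparse sampling to total variation ambiguity, using a tree of size $\varepsilon^{-\Theta(H)}$. Santos et al. (2026) analyze tree search for the entropic risk, which is not coherent.

**Multilevel Monte Carlo.** We use the telescoping principle of Heinrich (2001) and Giles (2008). Syed and Wang (2023) apply it recursively to nested expectations, and Beck et al. (2023) to risk-neutral Bellman equations. Giles and Haji-Ali (2019) treat the risk of a single conditional expectation. The idea of estimating a whole curve by a multilevel method, and then reading a risk measure from it, appears in Krumscheid and Nobile (2018). Our additional ingredients are a concentration bound for differences of tail means and a truncation of the telescoping sum that depends on the tail level.

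**Estimation of risk.** For one stage, Duchi and Namkoong (2021) establish the rates for Cressie–Read balls, and Bartl and Tangpi (2023) bound the plug-in error for law-invariant risk measures. Multistage guarantees in tabular models depend on the number of states (Panaganti and Kalathil, 2022; Mortensen and Talebi, 2026; Wang et al., 2026). Our bounds involve neither this number nor the smallest transition probability.

## 3 Preliminaries

A Markov decision process (MDP) has a standard Borel state space, $A$ actions, a transition kernel $P$, measurable mean rewards $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1]$. Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1]$.

### 3.1 Coherent Risk Measures

For a bounded variable $X$ with quantile function $q_X$, the *tail mean* at level $u\in(0,1]$ is
$$
T_u(X)=\frac1u\int_0^u q_X(t)\,dt=\frac1u\min\big\{\mathbb E[\omega X]:\ 0\le\omega\le1,\ \mathbb E\omega=u\big\}.\tag{1}
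$$
We fix a nonempty set $\mathcal M$ of probability measures on $(0,1]$ and put
$$
\Phi(X)=\inf_{\mu\in\mathcal M}\int T_u(X)\,\mu(du),\qquad \Psi(X)=-\Phi(-X).\tag{2}
$$
Both functionals are monotone, positively homogeneous, and commute with adding constants. The worst case $\Phi$ is superadditive and the best case $\Psi$ is subadditive. Conversely, every law-invariant functional with these properties of $\Phi$, defined on the bounded variables of a standard atomless space, has the form (2) (Kusuoka, 2001; Jouini et al., 2006).

This covers the worst-case expectation over any $f$-divergence ball,
$$\Phi(X)=\inf\{\mathbb E[ZX]: Z\ge0,\ \mathbb EZ=1,\ \mathbb Ef(Z)\le\rho\}.$$
Indeed, by Jensen's inequality one may replace $Z$ by $\mathbb E[Z\mid X]$, so the infimum depends only on the law of $X$.

### 3.2 Value Functions

With $h$ steps to go and $s'\sim P(\cdot\mid s,a)$, define
$$
V_0=0,\qquad Q_h(s,a)=r(s,a)+\gamma\,\Phi\big(V_{h-1}(s')\big),\qquad V_h(s)=\max_aQ_h(s,a).
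$$
These values lie in $[0,B_h]$, where $B_h=\sum_{d=0}^{h-1}\gamma^d$. The case $A=1$ is the evaluation of a nested risk measure. For $\gamma<1$, the limits $Q_\infty,V_\infty$ exist and are within $\gamma^h/(1-\gamma)$ of $Q_h,V_h$.

## 4 Main Problem Formulation

**Simulator.** A call at $(s,a)$ returns a fresh reward in $[0,1]$ with mean $r(s,a)$ and a fresh next state. A planner knows $\mathcal M,\gamma,H$ and a root state $s_0$. It may call the simulator adaptively at any states.

**Performance Measure.** Fix $\delta\in(0,1/4]$. The minimax error $\mathcal E_H(n)$ is the infimum of all $\varepsilon$ for which some planner, using at most $n$ calls, satisfies
$$\Pr\big(|\widehat V-V_H(s_0)|\le\varepsilon\big)\ge1-\delta\quad\text{on every MDP.}$$
The minimax simple regret $\mathcal R_H(n)$ is defined in the same way from the loss $V_H(s_0)-Q_H(s_0,\widehat a)$ of a recommended action. The sample complexity is $\mathcal N_H(\varepsilon)=\inf\{n:\mathcal E_H(n)\le\varepsilon\}$.

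**The Reference Chain.** For $x>0$, let $\varphi(x)=\min\{1,x^{-1/2}\}$ and define
$$
W_0=0,\qquad W_h(x)=\varphi(x)+\gamma\,\Psi\big(W_{h-1}(xU)\big).\tag{3}
$$
To interpret (3), give a node the budget $x$. Seeing a tail of probability $u$ requires about $1/u$ children, which leaves a budget of $xu$ for each. The functional $\Psi$ measures how much the resulting errors can matter.

## 5 Algorithm Description

Write $\widehat T_u(X_1,\dots,X_m)$ for the tail mean of an empirical distribution.

> **Algorithm 1: `Tail-Search`$(s,h,k)$, with width $M$**
>
> If $h=0$ or $k=0$, set $\widehat Q(a)=B_h/2$ for all $a$. Otherwise, for each action $a$:
>
> 1. Let $\widehat r$ be the average of $M2^k$ rewards sampled at $(s,a)$.
> 2. For $j=1,\dots,k$, draw $m_j=M2^{k-j}$ new next states $s_i$. Let $X_i$ and $Y_i$ be the values returned by independent runs of `Tail-Search`$(s_i,h-1,j)$ and `Tail-Search`$(s_i,h-1,j-1)$. Set
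> $$\Delta_j(u)=\widehat T_u(X_1,\dots,X_{m_j})-\widehat T_u(Y_1,\dots,Y_{m_j}).$$
> 3. With $J(u)=\max\{0,k+\lceil\log_2u\rceil\}$, set
> $$\widehat\tau(u)=\tfrac12B_{h-1}+\sum_{j=1}^{J(u)}\Delta_j(u).$$
> 4. Let $\widehat Q(a)$ be $\widehat r+\gamma\inf_{\mu\in\mathcal M}\int\widehat\tau\,d\mu$, clipped to $[0,B_h]$.
>
> Return $\widehat V=\max_a\widehat Q(a)$.

**Table 1.** Constants for budget $n\ge2$ and tolerance $\eta\in(0,1)$.

| Constant | Value |
|---|---|
| $K$ | $\lceil\log_2n\rceil$ |
| $\iota$ | $\log(4n^2/\delta)$ |
| $M$ | $\lceil(124HK/\eta)^2\iota\rceil$ |
| $L$ | $\big(64AH\eta^{-1}\log(4n/\delta)\big)^{4H}$ |
| root level $k_0$ | $\max\{0,\lceil\log_2(n/L)\rceil\}$ |

**Value Backup.** Many children are evaluated coarsely and a few are evaluated finely. At tail level $u$, the sum keeps only the corrections with more than $M/2$ children in that tail. The risk measure enters only through the linear minimization in step 4.

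**Action Selection.** The planner runs `Tail-Search`$(s_0,H,k_0)$ and recommends a maximizer of $\widehat Q$ at the root.

## 6 Theoretical Results

We first analyze one correction at one node and then pass to the tree. Complete proofs are in the appendices.

### 6.1 Single-Node Perspective

For i.i.d. copies $(X_i,Y_i)_{i\le m}$ of a bounded pair $(X,Y)$, put
$$
D(u)=\widehat T_u(X_1,\dots,X_m)-\widehat T_u(Y_1,\dots,Y_m)-\big[T_u(X)-T_u(Y)\big].\tag{4}
$$

**Lemma 1.** *Suppose $|X-Y|\le d$ and $\iota\ge1$. With probability at least $1-4m^2e^{-\iota}$,*
$$|D(u)|\le18\,d\,\varphi(mu/\iota)\qquad\text{for all }u\in(0,1].$$

**Remark 1.** The bound scales with the distance between $X$ and $Y$, whatever their range. No density or margin condition is needed.

### 6.2 Tree-Level Convergence

**Theorem 1 (Minimax error).** *For every $\mathcal M$, every finite $H\ge1$, every $n\ge2$ and every $\eta\in(0,1)$, with $L$ as in Table 1,*
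$$
\frac{1-\eta}{2}\,W_H(nL)\ \le\ \mathcal E_H(n)\ \le\ \frac{1+\eta}{2}\,W_H(n/L).
$$
*If $A\ge2$, the same bounds hold for $\mathcal R_H(n)/2$. `Tail-Search` attains the upper bounds.*

*Proof sketch.* By induction, a child evaluated at level $j$ has error about $W_{h-1}(2^j)/2$. Lemma 1 makes the sampling errors of the retained corrections negligible. The error of $\widehat\tau(u)$ is therefore about $W_{h-1}(2^ku)/2$, and integrating over $u$ gives (3). For the lower bound, we hide the reference chain in an MDP and subtract its rewards from a constant. The value drops by almost $W_H$, while a query detects little on average. See Appendices C and D. ∎

### 6.3 Explicit Rates

Let $g(u)=\Psi(\mathbf 1\{U\le u\})$. This is the largest weight the adversary can give to an event of probability $u$. Define
$$g_0=\lim_{u\downarrow0}g(u),\qquad\alpha=\liminf_{u\downarrow0}\frac{\log g(u)}{\log u}\in[0,1].$$

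**Theorem 2.** *Fix $\mathcal M,A,\gamma,\delta$ and a finite $H\ge2$.*

*(i) The limiting error is $\lim_n\mathcal E_H(n)=\frac12\sum_{d<H}\gamma^d\big(1-(1-g_0)^d\big)$. It vanishes if and only if $g_0=0$.*

*(ii) With the convention $1/0=\infty$,*
$$\limsup_{\varepsilon\downarrow0}\frac{\log\mathcal N_H(\varepsilon)}{\log(1/\varepsilon)}=\max\{2,1/\alpha\}.$$

*(iii) For the KL ball of radius $\rho>0$,*
$$\lim_{\varepsilon\downarrow0}\ \varepsilon\log\mathcal N_H(\varepsilon)=\frac\rho2\sum_{d<H}d\,\gamma^d .$$
*This also holds for $H=\infty$ and $\gamma<1$, where the limit is $\rho\gamma/(2(1-\gamma)^2)$.*

**Theorem 3 (Discounted planning).** *Fix $\mathcal M,A,\delta$ and $\gamma<1$. Then $\mathcal N_\infty(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\alpha>0$.*

## 7 Examples

Table 2 lists the standard cases. The calculations are in Appendix E.

**Table 2.** Sample complexity at a fixed horizon $H\ge2$, for $\rho>0$.

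| Constraint on the likelihood ratio $Z$ | $\mathcal N_H(\varepsilon)$ |
|---|---|
| $Z\le1+\rho$ (conditional value-at-risk) | $\widetilde\Theta(\varepsilon^{-2})$ |
| $\mathbb EZ^\nu\le1+\rho$ with $\nu\ge2$ (chi-squared if $\nu=2$) | $\widetilde\Theta(\varepsilon^{-2})$ |
| $\mathbb EZ^\nu\le1+\rho$ with $1<\nu<2$ | $\widetilde\Theta(\varepsilon^{-\nu/(\nu-1)})$ |
| $\mathbb E[Z\log Z]\le\rho$ (KL), $\gamma=1$ | $\exp\big((1+o(1))\rho H(H-1)/(4\varepsilon)\big)$ |
| $\frac12\mathbb E\lvert Z-1\rvert\le\rho$ (total variation) | infinite for small $\varepsilon$ |

**Remark 2.** Total variation is often studied with a fail state of value zero, to which the adversary may move mass $\rho<1$. The backup is then $(1-\rho)T_{1-\rho}$. This is the first row of Table 2 with discount $\gamma(1-\rho)$, so $\widetilde O(\varepsilon^{-2})$ calls suffice at every fixed horizon.

## 8 Conclusions

We have determined the minimax error of planning with a nested law-invariant coherent risk measure at every fixed horizon, up to polylogarithmic factors in the budget. Nesting leaves a polynomial accuracy exponent unchanged, whereas for KL balls the horizon multiplies the logarithm of the cost. The exact power of the logarithm and the exact degree in Theorem 3 remain open. Our bounds count simulator calls and treat the minimization over $\mathcal M$ as given. They do not cover Wasserstein balls on the state space, which are not law-invariant.

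## Appendix A: Useful Technical Results

**Lemma 2.**

*(a) $W_h$ is nonincreasing and equals $B_h$ on $(0,1]$.*

*(b) $W_h(x/\lambda)\le\sqrt\lambda\,W_h(x)$ for $\lambda\ge1$.*

*(c) If $f$ is bounded and nonincreasing on $(0,1]$, then $\int f\,d\mu\le\Psi(f(U))$ for all $\mu\in\mathcal M$.*

*(d) For $x\ge1$ and $d\ge0$, $\ \mathbb E\,\varphi(xU_1\cdots U_d)^2\le(1+\log x)^d/x$.*

*(e) If $0<a<\alpha$, then $\kappa_a:=\sup_{t>0}\Psi(\min\{U^{-a},t\})$ is finite, and $\int u^{-a}\mu(du)\le\kappa_a$ for all $\mu\in\mathcal M$.*

*Proof.* The function $\varphi$ is nonincreasing, equals $1$ on $(0,1]$, and satisfies the inequality in (b). Parts (a) and (b) follow by induction, since $\Psi$ is monotone, homogeneous, and fixes constants.

For (c), integrate $-T_u(-f(U))=u^{-1}\int_0^uf\ge f(u)$ against $\mu$.

For (d), note that $\varphi(y)^2=\Pr(yU\le1)$. The expectation is therefore the probability that a sum of $d+1$ standard exponentials exceeds $\log x$. This equals $x^{-1}\sum_{i\le d}(\log x)^i/i!$, which is at most $(1+\log x)^d/x$.

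For (e), choose $a'\in(a,\alpha)$, so that $g(u)\le Cu^{a'}$ on $(0,1]$. The variable $\min\{U^{-a},t\}$ is dominated by a finite partial sum of $\sum_{i\ge0}2^{(i+1)a}\mathbf 1\{U\le2^{-i}\}$. Subadditivity gives $\kappa_a\le\sum_i2^{(i+1)a}g(2^{-i})<\infty$. The last claim follows from (c) and monotone convergence. ∎

## Appendix B: Concentration at a Single Node

**Proof of Lemma 1.** We may assume $d>0$. By (1), $|D(u)|\le2d$, which settles the case $u<\iota/m$. Assume from now on that $u\ge\iota/m$.

*Step 1: interpolation.* By (1), the function $F(t)=T_u(Y+t(X-Y))$ is concave. If $\omega$ is an optimal weight at $t=i/m$, then $G_i=\mathbb E[\omega(X-Y)]/u$ is a supergradient there, and $|G_i|\le d$. Concavity gives
$$G_{i+1}/m\le F\big(\tfrac{i+1}m\big)-F\big(\tfrac im\big)\le G_i/m.$$
Summing over $i$,
$$0\le\frac1m\sum_{i=0}^{m-1}G_i-\big(F(1)-F(0)\big)\le\frac{2d}m .$$
The same holds for the empirical distribution, with supergradients $\widehat G_i$. Hence
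$$|D(u)|\le\frac{2d}m+\max_{0\le i<m}|\widehat G_i-G_i|.\tag{5}$$

*Step 2: choice of weights.* Fix $t=i/m$, and let $q$ be the quantile function of $Y+t(X-Y)$. Breaking ties with independent randomness gives a uniform variable $R$ with $Y+t(X-Y)=q(R)$ almost surely. Attach such a rank $R_l$ to each sample, independently across samples.

The weight $\mathbf 1\{R\le u\}$ is optimal for the population. An optimal empirical weight vector $\widehat\omega\in[0,1]^m$ assigns total weight $mu$ in increasing order of rank. The vectors $\widehat\omega$ and $(\mathbf 1\{R_l\le u\})_l$ are coordinatewise comparable, so their $\ell_1$ distance is $|mu-\#\{l:R_l\le u\}|$.

Put $w=(X-Y+d)/(2d)\in[0,1]$. For $v\in\{w,1\}$, define
$$b_v(u)=\Big|\frac1m\sum_lv_l\mathbf 1\{R_l\le u\}-\mathbb E[v\mathbf 1\{R\le u\}]\Big|.$$
Both optimal weights have mean $u$, so the shift by $d$ in $w$ cancels. Therefore
$$|\widehat G_i-G_i|\le\frac{2d}u\big(b_w(u)+b_1(u)\big).\tag{6}$$

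*Step 3: concentration.* At a grid point $z\in\{1/m,\dots,1\}$, the summands lie in $[0,1]$ and have variance at most $z$. By Bernstein's inequality,
$$b_v(z)\le\sqrt{2z\iota/m}+2\iota/(3m)$$
except with probability $2e^{-\iota}$. A union bound over $i,z,v$ costs $4m^2e^{-\iota}$.

Both terms inside $b_v$ are nondecreasing in $u$, and the population term is $1$-Lipschitz. The grid points adjacent to $u$ are at most $2u$. Thus
$$b_v(u)\le2\sqrt{u\iota/m}+\frac{2\iota}{3m}+\frac1m\le4\sqrt{u\iota/m}.$$
Substituting in (6) and (5) gives $|D(u)|\le18d\sqrt{\iota/(mu)}$. ∎

The discounted case needs a version in terms of moments. Fix $p\ge2$, and set $q=2p$ and $\|f\|_*=\sup_{u}u^{1/p}|f(u)|$. Hölder's inequality in (1) gives
$$\|T_\cdot(X)-T_\cdot(Y)\|_*\le\|X-Y\|_p .\tag{7}$$

**Lemma 3.** *If $\|X-Y\|_q\le d$, then $\big\|\,\|D\|_*\big\|_q\le C\,d\,m^{-1/(2q)}$, where $C$ depends only on $p$.*

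*Proof.* Let $\lambda=m^{1/(2q)}$. Define $X'$ by clipping $X$ to $[Y-\lambda d,Y+\lambda d]$, and let $D'$ be (4) for the pair $(X',Y)$.

Since $\varphi(y)\le y^{-1/p}$, Lemma 1 shows that $\zeta=m\big(\|D'\|_*/(18\lambda d)\big)^p$ satisfies $\Pr(\zeta>\iota)\le4m^2e^{-\iota}$ for all $\iota\ge1$. Hence $\mathbb E\zeta^2\le Cm$, and
$$\big\|\,\|D'\|_*\big\|_q\le C\lambda d\,m^{-1/q}=Cd/\lambda.$$

Let $\xi=|X-X'|$. Then $\mathbb E\xi^q\le d^q$ and $\mathbb E\xi^p\le d^q/(\lambda d)^p=(d/\lambda)^p$. Applying (7) to the population and to the sample gives
$$\|D-D'\|_*\le\frac d\lambda+\Big(\frac1m\sum_l\xi_l^p\Big)^{1/p}.$$
The $q$-th moment of the last term is at most $(\mathbb E\xi^p)^2+\mathbb E\xi^q/m\le2(d/\lambda)^q$. The triangle inequality finishes the proof. ∎

## Appendix C: Convergence of Tail-Search

We prove the upper bounds in Theorem 1.

**Number of calls.** The number $N_h(k)$ of simulator calls is deterministic. It vanishes if $h=0$ or $k=0$, and otherwise
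$$
N_h(k)\le A\Big[2M2^k+\sum_{j=1}^km_j\big(N_{h-1}(j)+N_{h-1}(j-1)\big)\Big].\tag{8}
$$
Induction gives $N_h(k)\le(4AMK)^h2^k$ for $k\le K$.

With $\lambda=\log(4n/\delta)$, we have $K\le1.5\lambda$ and $\iota\le2\lambda$. Thus
$$8AMK\le1.7\cdot10^6AH^2\lambda^4/\eta^2\le L^{1/H}.$$
If $k_0\ge1$, then $2^{k_0}<2n/L$, and so $N_H(k_0)\le n$.

**Accuracy.** Let $\beta=\eta/(2H)$ and $e_h(k)=\frac12(1+\beta)^hW_h(2^k)$. We claim that for all $s$, $h\le H$ and $k\le K$,
$$
\Pr\Big(\max_a|\widehat Q(a)-Q_h(s,a)|>e_h(k)\Big)\le4N_h(k)^2e^{-\iota}.\tag{9}
$$

*Base case.* If $h=0$ or $k=0$, the error is at most $B_h/2\le e_h(k)$.

*Inductive step.* Let $h,k\ge1$, fix $a$, and write $e(j)=e_{h-1}(j)$. For $s'\sim P(\cdot\mid s,a)$, let $X^{(j)}$ be the output of `Tail-Search`$(s',h-1,j)$, clipped to within $e(j)$ of $V_{h-1}(s')$. This clipping is used only in the analysis. Note that $X^{(0)}=B_{h-1}/2$.

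At level $j$, the clipped pairs are i.i.d., with the marginal laws of $X^{(j)}$ and $X^{(j-1)}$. By Lemma 2(b), their coordinates differ by at most $(1+\sqrt2)e(j)$. Let $D_j$ be (4) for these pairs. Consider the event that, for every action:

- no recursive output is changed by the clipping;
- the conclusion of Lemma 1 holds for every $D_j$;
- $|\widehat r-r(s,a)|\le\sqrt{\iota/(2M2^k)}$, which is at most $\varphi(2^k)/2$.

Use the induction hypothesis, Lemma 1 and Hoeffding's inequality, respectively. Each individual failure has probability at most $4c^2e^{-\iota}$, where $c$ counts the calls made by that recursive run, by that draw of next states, or by that draw of rewards. These sets of calls are disjoint, so the total failure probability is at most $4N_h(k)^2e^{-\iota}$.

On this event, fix $u$ and let $J=J(u)$. The population terms telescope:
$$\widehat\tau(u)=T_u(X^{(J)})+\sum_{j=1}^JD_j(u).$$
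The first term is within $e(J)$ of $T_u(V_{h-1}(s'))$. For $1\le j\le J$, we have $m_ju>M2^{J-j-1}$, and Lemma 2(b) gives $e(j)\le2^{(J-j)/2}e(J)$. Hence
$$|D_j(u)|\le18(1+\sqrt2)\sqrt{2\iota/M}\;e(J)\le62\sqrt{\iota/M}\;e(J)\le\frac\beta K\,e(J).$$
Since $J\le K$ and $2^J\ge2^ku$, we obtain, for all $u$,
$$\big|\widehat\tau(u)-T_u(V_{h-1}(s'))\big|\le(1+\beta)e(J)\le\tfrac12(1+\beta)^hW_{h-1}(2^ku).$$
By (2) and Lemma 2(c),
$$|\widehat Q(a)-Q_h(s,a)|\le\tfrac12\varphi(2^k)+\tfrac\gamma2(1+\beta)^h\,\Psi\big(W_{h-1}(2^kU)\big)\le e_h(k).$$
This proves (9).

At the root, the failure probability is at most $4n^2e^{-\iota}=\delta$. Also $(1+\beta)^H\le1+\eta$ and $2^{k_0}\ge n/L$. The value error is therefore at most $\frac{1+\eta}2W_H(n/L)$, and the greedy action loses at most twice that amount. ∎

## Appendix D: The Lower Bound

We prove the lower bounds in Theorem 1. Let $x_0=nL$.

**Instances.** At the root, action $1$ enters branch $1$ and every other action enters branch $2$. A state at depth $d<H$ records its branch and a sequence $(\xi_1,\dots,\xi_d)$. Every action appends an independent uniform coordinate. After $H$ steps, the process is absorbed with reward zero. The planner may know this kernel.

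For $\theta\in(0,1]^{H-1}$, put
$$x_\theta(s)=x_0\prod_{i\le d}\langle\xi_i-\theta_i\rangle,$$
where $\langle\cdot\rangle\in(0,1]$ is the residue modulo $1$.

In the null instance, all rewards before absorption are Bernoulli with mean $1-\eta/2$. In instance $(I,\theta)$, where $I\subseteq\{1,2\}$, the mean becomes
$$1-\eta/2-(1-\eta)\,\varphi(x_\theta(s))$$
on the branches in $I$, including their root actions.

Each transition multiplies $x_\theta$ by a uniform variable. Moreover, $\Phi(c-\lambda X)=c-\lambda\Psi(X)$ for $\lambda\ge0$. Backward induction therefore gives
$$
Q_H(s_0,a)=(1-\eta/2)B_H-(1-\eta)W_H(x_0)\,\mathbf 1\{a\text{ enters a branch in }I\}.\tag{10}
$$

**Indistinguishability.** Fix a planner and a set $I$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its transcript under the null and under $(I,\theta)$. Before absorption, all means lie in $[\eta/2,1-\eta/2]$. The inequality $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$ shows that a call at $s$ contributes at most $4\varphi(x_\theta(s))^2/\eta$ to the divergence. By the chain rule,
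$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac4\eta\,\mathbb E_0\sum_{t}\varphi(x_\theta(s_t))^2,$$
where the sum runs over the calls at non-absorbed states.

The law $\mathbb P_0$ does not depend on $\theta$. Averaging over a uniform $\theta$ and applying Lemma 2(d) gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{4(1+\log x_0)^{H-1}}{\eta L}.$$
Write $L=\ell^{4H}$. Then $1+\log x_0=1+\log n+4H\log\ell\le\ell^2$, so the right side is at most $4/(\eta\ell)\le1/16$. By Pinsker's inequality, some $\theta$ satisfies $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)<1/4$.

**Value estimation.** Take $I=\{1,2\}$. By (10), the two root values differ by $(1-\eta)W_H(x_0)$. If the planner had error below half this gap with probability at least $3/4$ on both instances, the total variation distance would be at least $1/2$. This is a contradiction.

**Action selection.** Under the null, the planner recommends some branch $i$ with probability at least $1/2$. Take $I=\{i\}$. Under $(I,\theta)$, it recommends that branch with probability greater than $1/4$, and then it loses $(1-\eta)W_H(x_0)$. ∎

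## Appendix E: Explicit Rates

We use two estimates. First, write $w=W_{h-1}$ and let $1\le y\le x$. By Lemma 2(a), $w(xU)$ lies between the variables
$$w(x)+(B_{h-1}-w(x))\mathbf 1\{U\le1/x\}\quad\text{and}\quad w(y)+(B_{h-1}-w(y))\mathbf 1\{U\le y/x\}.$$
Applying $\Psi$ gives
$$
w(x)+(B_{h-1}-w(x))\,g(1/x)\le\frac{W_h(x)-\varphi(x)}{\gamma}\le w(y)+(B_{h-1}-w(y))\,g(y/x).\tag{11}
$$
Second, define $F_0=\varphi$ and $F_d(x)=\Psi(F_{d-1}(xU))$. Subadditivity gives
$$W_H\le\sum_{d<H}\gamma^dF_d.\tag{12}$$

**Proof of Theorem 2(i).** Let $w_h=\lim_{x\to\infty}W_h(x)$. Taking $y=\sqrt x$ in (11) yields
$$B_h-w_h=1+\gamma(1-g_0)(B_{h-1}-w_{h-1}).$$
Hence $w_H=\sum_{d<H}\gamma^d(1-(1-g_0)^d)$. In Theorem 1, let $n\to\infty$ and then $\eta\to0$.

**Proof of Theorem 2(ii).** For $H\ge2$, (11) gives
$$W_H(x)\ge\varphi(x)+\gamma g(1/x).\tag{13}$$
Conversely, let $0<a<\min\{1/2,\alpha\}$. Induction with Lemma 2(e) gives $W_h(x)\le c_hx^{-a}$, where $c_0=0$ and $c_h=1+\gamma\kappa_ac_{h-1}$.

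By Theorem 1 with $\eta=1/2$ and Lemma 2(b),
$$W_H(n)/(4\sqrt L)\le\mathcal E_H(n)\le\sqrt L\,W_H(n).\tag{14}$$
Since $L$ is polylogarithmic in $n$,
$$\liminf_{n\to\infty}\frac{\log(1/\mathcal E_H(n))}{\log n}=\min\{1/2,\alpha\}.$$
Inverting the nonincreasing function $\mathcal E_H$ proves the claim.

**Proof of Theorem 2(iii).** Put $c_H=\rho\sum_{d<H}d\gamma^d$. It suffices to show that $\mathcal E_H(n)\log n\to c_H/2$.

For $z\ge u$, we have $\mathrm{kl}(z,u)\le z\log(1/u)$. Hence $g(1/x)\ge\rho/\log x$ for large $x$. The constants satisfy $c_h=\gamma(c_{h-1}+\rho B_{h-1})$, so (11) and induction give
$$\liminf_{x\to\infty}W_H(x)\log x\ge c_H.$$

For the reverse inequality, the Donsker–Varadhan formula gives $e^{t\Psi(X)}\le e^\rho\,\mathbb Ee^{tX}$ for $t>0$. Iterating, with $X_d=xU_1\cdots U_d$,
$$e^{tF_d(x)}\le e^{d\rho}\,\mathbb Ee^{t\varphi(X_d)}.$$
Fix $a\in(0,1)$, and take $t=a^2\log x$ and $y=\log^4x$. Markov's inequality gives $\Pr(X_d\le y)\le(y/x)^a(1-a)^{-d}$. On the complementary event, $\varphi(X_d)\le1/\log^2x$. Therefore
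$$\mathbb Ee^{t\varphi(X_d)}\le e^{1/\log x}+x^{a^2-a}(1-a)^{-d}\log^4x=1+o(1),$$
uniformly over $d=O(\log\log x)$. Uniformly in the same range,
$$F_d(x)\le\frac{d\rho+o(1)}{a^2\log x}.\tag{15}$$
Together with (12) and $a\uparrow1$, this gives $W_H(x)\log x\to c_H$. Since $L=n^{o(1)}$, Theorem 1 with $\eta\downarrow0$ proves the finite-horizon statement.

Now let $H=\infty$. The instances of Appendix D are absorbed after finitely many steps, so their lower bounds also apply to $\mathcal E_\infty$. Letting their horizon grow gives $\liminf_n\mathcal E_\infty(n)\log n\ge c_\infty/2$.

For the upper bound, truncate at $H_n=\lceil2\log\log n/\log(1/\gamma)\rceil$. The truncation error is $O(1/\log^2n)$, and $\log L=O((\log\log n)^2)$. Theorem 1, (12) and (15) then give the matching bound. ∎

**Entries of Table 2.** In the first row let $p=2$, and in the next two let $p=\max\{2,\nu/(\nu-1)\}$. Hölder's inequality gives $\Psi(X)\le(1+\rho)\|X\|_p$. Hence, by Lemma 2(d),
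$$F_d(x)^p\le(1+\rho)^{pd}\,\mathbb E\varphi(X_d)^p\le(1+\rho)^{pd}(1+\log x)^d/x .$$

For small $u$, the $\nu$-th moment constraint admits the likelihood ratio that equals $(\rho/u)^{1/\nu}$ on an event of probability $u$ and is constant elsewhere. Thus $g(u)\ge\rho^{1/\nu}u^{1-1/\nu}$. Now (12)–(14) give $\mathcal E_H(n)=\widetilde\Theta(n^{-1/p})$ in the first three rows.

The fourth row is Theorem 2(iii). The fifth is Theorem 2(i), with $g_0=\min\{1,\rho\}$.

## Appendix F: Discounted Planning

**Proof of Theorem 3.** Suppose that $\alpha=0$. The lower bound of Appendix D with $H=2$ applies to $\mathcal E_\infty$. By (13) and Lemma 2(b), $\mathcal E_\infty(n)\ge n^{-o(1)}$ along a subsequence. This excludes a polynomial bound.

Suppose that $\alpha>0$. Choose $p\ge2$ with $1/p<\alpha$, and put $q=2p$ and $b=1/(2q)$. Run Algorithm 1 with $M=1$ and with $J(u)=k$ for all $u$. Below, constants depend only on $\mathcal M,p,A,\gamma$. Define
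$$\epsilon_h(k)=\sup_s\Big\|\max_a|\widehat Q(a)-Q_h(s,a)|\Big\|_q .$$
Then $\epsilon_0(k)=0$ and $\epsilon_h(0)\le1/(1-\gamma)$.

Let $h,k\ge1$. Define $X^{(j)}$ and $D_j$ as in Appendix C, now without the auxiliary clipping. Then
$$\widehat\tau(u)=T_u(X^{(k)})+\sum_{j\le k}D_j(u).$$
By Lemma 2(e), the error of the minimization in step 4 is at most $\kappa_{1/p}\|\widehat\tau-T_\cdot(V_{h-1}(s'))\|_*$. The reward average has $L^q$ error at most $C2^{-k/2}$. Applying (7) and Lemma 3, and summing over actions, gives
$$
\epsilon_h(k)\le C\Big[2^{-k/2}+\epsilon_{h-1}(k)+\sum_{j=1}^k2^{-b(k-j)}\big(\epsilon_{h-1}(j)+\epsilon_{h-1}(j-1)\big)\Big].
$$
Since $\sum_{j\le k}2^{-b(k-j)}2^{-bj/2}\le2^{-bk/2}/(1-2^{-b/2})$, induction yields
$$\epsilon_h(k)\le C_1^h\,2^{-bk/2}$$
for a constant $C_1$. With $M=1$, induction in (8) gives $N_h(k)\le(5A)^h4^k$.

Choose $H=O(\log(1/\varepsilon))$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$. Then choose $k=O(\log(1/\varepsilon))$ with $C_1^H2^{-bk/2}\le\varepsilon/8$. By Markov's inequality, the output is within $\varepsilon$ of $V_\infty(s_0)$ with probability at least $3/4$. It uses at most $(5A)^H4^k=\varepsilon^{-O(1)}$ calls. The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$. ∎
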